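# A short proof of sparse recovery and convergence rates for the lasso penalized D-trace estimator

Claude

*Autonomous unpublished manuscript*

## Summary

We give a short, self-contained proof of the error bounds and sparse recovery property that Zhang & Zou (2014) stated for the lasso penalized D-trace estimator. One identity for the gradient replaces their expansion of the inverse sample Hessian and their sample irrepresentability condition, and only one of their lower bounds on the sample size is needed. The published statements require corrections: a factor is missing from the error bound, and another from the constant for polynomial tails. We show by example that both omissions matter. The corrected theorem for polynomial tails is proved in full. The corrected sub-Gaussian theorem is proved with the published penalty for all Gaussian data, and for all sub-Gaussian data when the maximum degree $d$ is at most $10^{347}$. In the remaining case we obtain the same rates, but may have to enlarge the penalty by a factor of order $(\log d)^{1/2}$.

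*Some key words:* D-trace loss; Graphical model selection; Irrepresentability; Precision matrix; Primal-dual witness.

## 1. Introduction

Suppose that $x_1,\ldots,x_n$ are independent copies of a centred random vector $X\in\mathbb R^p$ whose covariance matrix $\Sigma^*$ has a sparse inverse $\Theta^*$. Zhang & Zou (2014) estimated $\Theta^*$ by minimizing a lasso penalized quadratic loss over the positive-definite matrices. Their main results, Theorems 2 and 3, give error bounds in three norms and recovery of the support, for sub-Gaussian and polynomial tails respectively. Their proof solves the problem restricted to the true support and expands the inverse of its sample Hessian. It then bounds the remainder in two norms and transfers the irrepresentability condition from the population to the sample. Yuan et al. (2017) carried this method over to differences of precision matrices.

The use of a restricted problem is the primal-dual witness method of Wainwright (2009), which Lee et al. (2015) developed for general losses under conditions on the sample Hessian. Ravikumar et al. (2011) analysed the graphical lasso by writing the gradient as a population term plus a remainder, which they controlled by a fixed-point argument. The work closest to ours is that of Liu & Luo (2015), who treated a columnwise version of the quadratic loss under tail conditions on both $X$ and $\Theta^*X$.

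We borrow the restricted problem and the splitting of the gradient from these papers. The simplification is that a single number, the largest entry of the covariance error multiplied by the restricted solution, governs both estimation and support recovery, and satisfies a linear inequality. No random matrix is inverted. To reach the published penalty we compare with the penalized population solution, an object also used by Javanmard & Montanari (2013). Tail conditions are placed only on the coordinates of $X$.

## 2. Methodology

For a matrix $V$, let $\|V\|_\infty$ be the largest absolute entry, $\|V\|_1$ the sum of the absolute entries, $\|V\|_{1,\rm off}$ the same sum without the diagonal, and $\|V\|_{1,\infty}$ the largest absolute row sum. The Frobenius and operator norms are $\|V\|_{\rm F}$ and $\|V\|_2$, and $\langle U,V\rangle={\rm tr}(UV^{\rm T})$. The coordinate vectors are $e_1,\ldots,e_p$.

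With $\hat\Sigma=n^{-1}\sum_kx_kx_k^{\rm T}$, the estimator $\hat\Theta$ minimizes
$$
F(\Theta)=\tfrac12\langle\Theta^2,\hat\Sigma\rangle-{\rm tr}(\Theta)+\lambda_n\|\Theta\|_{1,\rm off}
$$
over the positive-definite matrices. Its existence and uniqueness will be among our conclusions.

## 3. Theoretical results

### 3·1. Notation

Let $S$ be the support of $\Theta^*$. As in Ravikumar et al. (2011) and the proofs of Zhang & Zou (2014), $s+p=|S|$ and $d$ is the largest number of nonzero entries in a row of $\Theta^*$. We identify $\Gamma^*=(\Sigma^*\otimes I+I\otimes\Sigma^*)/2$ with the map $V\mapsto(\Sigma^*V+V\Sigma^*)/2$, and put
$$
\kappa_\Gamma=\|(\Gamma^*_{S,S})^{-1}\|_{1,\infty},\quad \kappa_\Sigma=\|\Sigma^*\|_{1,\infty},\quad \tau=\max_i\Sigma^*_{i,i},\quad \theta_{\min}=\min_{(i,j)\in S}|\Theta^*_{i,j}|,
$$
$$
r=\min\{(s+p)^{1/2},d\},\quad \ell=\max(\|\Theta^*\|_{1,\infty}/\kappa_\Gamma,\ d/r),\quad \Delta=\hat\Sigma-\Sigma^*.
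$$
It is checked at the start of the Appendix that $1\le\ell\le d$ and $\kappa_\Sigma\kappa_\Gamma\ge1$.

### 3·2. The irrepresentability condition

Our only structural assumption is that of Zhang & Zou (2014):
$$
\alpha=1-\max_{e\in S^{\rm c}}\|\Gamma^*_{e,S}(\Gamma^*_{S,S})^{-1}\|_1>0. \tag{1}
$$
An empty maximum is zero. The definitions of $\kappa_\Gamma$ and $\alpha$ say that every $V$ supported on $S$ satisfies
$$
\|V\|_\infty\le\kappa_\Gamma\|(\Gamma^*V)_S\|_\infty,\qquad \|(\Gamma^*V)_{S^{\rm c}}\|_\infty\le(1-\alpha)\|(\Gamma^*V)_S\|_\infty. \tag{2}
$$

### 3·3. Rates of convergence

Fix $\eta>2$. Each theorem specifies a noise level $\delta$ and a range for a constant $A$. Given these, set
$$
\lambda_n=12\alpha^{-1}A\delta,\qquad b=(5d\kappa_\Gamma^2+12\alpha^{-1}\kappa_\Gamma A)\delta,
$$
and suppose that $n$ is large enough that
$$
rb<\lambda_{\min}(\Theta^*). \tag{3}
$$
The published choice is $A=A_0=\kappa_\Sigma\kappa_\Gamma^2+\kappa_\Gamma$, which is at least $2\kappa_\Gamma$.

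**Theorem 1.** *Suppose that $E\exp(tX_i)\le\exp(\sigma^2t^2\Sigma^*_{i,i}/2)$ for all $i$ and $t$. Let*
$$
\delta=\{128(1+4\sigma^2)^2\tau^2(\eta\log p+\log4)/n\}^{1/2},\qquad a=\{1+(\log\ell)/100\}^{1/2},
$$
*and let $A\ge2a\kappa_\Gamma/3$. If (1) and (3) hold, then with probability greater than $1-p^{2-\eta}$ the estimator $\hat\Theta$ exists, is unique, vanishes outside $S$, and satisfies*
$$
\|\hat\Theta-\Theta^*\|_\infty\le b,\quad \|\hat\Theta-\Theta^*\|_{\rm F}\le(s+p)^{1/2}b,\quad \|\hat\Theta-\Theta^*\|_2\le rb. \tag{4}
$$
*If also $b<\theta_{\min}$, then on the same event $\hat\Theta$ and $\Theta^*$ have the same support and signs. One may take $a=1$ if $E\exp(v^{\rm T}X)\le\exp(\sigma^2v^{\rm T}\Sigma^*v/2)$ for all $v$, as holds for Gaussian data.*

**Theorem 2.** *Suppose that $E|X_i|^{4m}\le K_m(\Sigma^*_{i,i})^{2m}$ for all $i$, where $m\ge1$. Let*
$$
\delta=16m\tau(K_m+1)^{1/(2m)}p^{\eta/(2m)}n^{-1/2},\qquad a=1,
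$$
*and let $A\ge2\kappa_\Gamma/3$. If (1) and (3) hold, then so do the conclusions of Theorem 1.*

### 3·4. Comparison with the published statements

With $A=A_0$, these are Theorems 2 and 3 of Zhang & Zou (2014), subject to three corrections. Condition (3) is the first term in their maximum for $n$, and the other terms are not needed.

First, their probability $1-p^{\eta-2}$ is a misprint for $1-p^{2-\eta}$.

Second, their error bounds and sample size conditions have $12\alpha^{-1}A_0$ where $b$ has $12\alpha^{-1}\kappa_\Gamma A_0$. The factor $\kappa_\Gamma$ is lost in the last step of their (A12). This correction costs nothing if $\kappa_\Gamma\le1$.

Third, their noise level for polynomial tails lacks a factor growing with $m$. Ours is $8m$ times theirs, and we have not optimized this factor.

There is also a gap in their proof: their (A23) bounds the $\ell_1$ norms of certain vectors by quantities that bound only the largest entries. The following proposition justifies these comments. It is not used to prove the theorems.

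**Proposition 1.** *Read the probability in Zhang & Zou (2014) as $1-p^{2-\eta}$. The following assertions of that paper are false in general:*

(a) *the elementwise error bound in Theorem 2;*

(b) *the recovery of zeros in Theorem 3, however large $n$ is required to be;*

(c) *Lemma A1(b), which deduces recovery of zeros with $A=A_0$ from a bound on $\|\Delta\|_\infty$ alone.*

Our Theorem 2 always allows $A=A_0$. Our Theorem 1 allows it for jointly sub-Gaussian data, and otherwise whenever
$$
\log\ell\le225(1+\kappa_\Sigma\kappa_\Gamma)^2-100. \tag{5}
$$
The right-hand side is at least $800$ and $\ell\le d$, so (5) holds for all $d\le10^{347}$. If (5) fails, the choice $A=2a\kappa_\Gamma/3$ still gives $b=O(d\kappa_\Gamma^2\delta)$ for fixed $\alpha$, which is the published rate.

## 4. Discussion

Lemma A1 below takes the place of both technical lemmas of Zhang & Zou (2014), and Lemma A2 takes the place of the two concentration results that they import. If one accepts a penalty with $A\ge\kappa_\Gamma\ell/3$, which already gives the published rates for fixed $\alpha$, then Lemma A1 and any bound on $\|\Delta\|_\infty$ are the entire proof. The further work serves to reach $A_0$, which by Proposition 1(c) cannot be done from $\|\Delta\|_\infty$ alone. It also removes $\kappa_\Sigma$ from the theory.

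One case is unresolved. When (5) fails and only the individual coordinates are sub-Gaussian, we have no proof of Theorem 1 with $A=A_0$, and no counterexample.

## Appendix: technical proofs

### Proofs of Theorems 1 and 2

Write $\kappa=\kappa_\Gamma$, $\lambda=\lambda_n$ and $\mu=\lambda_{\min}(\Theta^*)$, and let $\mathcal V$ be the space of symmetric matrices supported on $S$. The matrix $(\Gamma^*_{S,S})^{-1}$ is symmetric and positive definite, so $\kappa$ bounds its operator norms on $\ell_\infty$, $\ell_1$ and $\ell_2$. Since $\Gamma^*\Theta^*=I$,
$$
\mu\le\|\Theta^*\|_\infty\le\kappa,\qquad \|\Theta^*\|_1\le\kappa p,\qquad \|V\|_{\rm F}^2\le\kappa\langle V,\Gamma^*V\rangle\quad(V\in\mathcal V). \tag{A1}
$$
Hence $1\le\ell\le d$, and the choice $V=e_1e_1^{\rm T}$ gives $\kappa\kappa_\Sigma\ge\kappa\tau\ge1$. As $b=\kappa(5d\kappa\delta+\lambda)$ and $\mu\le\kappa$, condition (3) implies
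$$
rd\kappa\delta<1/5,\qquad\lambda<1. \tag{A2}
$$
We state two lemmas, deduce both theorems from them, and then prove the lemmas.

**Lemma A1.** *Assume (1) and (3), and let $\hat\Sigma$ be any positive-semidefinite matrix with $\|\Delta\|_\infty\le\delta$. Then $F$ has a unique minimizer $\tilde\Theta$ on $\mathcal V$, which is positive definite and obeys the bounds (4). If $w=\|\Delta\tilde\Theta\|_\infty$ is at most $\alpha\lambda/2$, then $\tilde\Theta$ is the unique minimizer of $F$ over all symmetric matrices.*

**Lemma A2.** *Let $v_1,\ldots,v_p$ be nonrandom vectors with $\|v_j\|_1\le\ell$ and $v_j^{\rm T}\Sigma^*v_j\le1/\kappa$. Under the assumptions of either theorem, with probability greater than $1-p^{2-\eta}$,*
$$
\|\Delta\|_\infty\le\delta,\qquad\max_j\|\Delta v_j\|_\infty\le a\delta .
$$

The assertion about signs follows from (4). By Lemma A1 it therefore suffices to show that, with the stated probability, $\|\Delta\|_\infty\le\delta$ and $w\le\alpha\lambda/2=6A\delta$. On the first of these events, (3) and (4) give
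$$
\|\tilde\Theta\|_{1,\infty}\le\|\Theta^*\|_{1,\infty}+db\le2\kappa\ell. \tag{A3}
$$
Thus $w\le2\kappa\ell\delta$, and the proof is finished if $A\ge\kappa\ell/3$.

For smaller $A$, let $\Theta^\circ$ be the nonrandom matrix that Lemma A1 produces when $\hat\Sigma=\Sigma^*$. It satisfies (A3), and
$$
\|(\Sigma^*)^{1/2}\Theta^\circ e_j\|_2\le(\Theta^*_{j,j})^{1/2}+\mu^{-1/2}rb\le2\kappa^{1/2}.
$$
So Lemma A2 applies to $v_j=\Theta^\circ e_j/(2\kappa)$. On its event, with $T=\tilde\Theta-\Theta^\circ$,
$$
w\le2a\kappa\delta+d\delta\|T\|_\infty .
$$
If $r=d$, the last term is at most $2rb\delta\le2\kappa\delta$. Otherwise $r^2=|S|$. Add the optimality condition (A5) below for $\tilde\Theta$, with $V=-T$, to that for $\Theta^\circ$, with $V=T$. The penalties cancel, and (A1) and (A4) give
$$
\|T\|_{\rm F}^2/\kappa\le\langle T,\Gamma^*T\rangle\le-\langle T,\Delta\tilde\Theta\rangle\le rw\|T\|_{\rm F}.
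$$
Then $d\delta\|T\|_\infty\le rd\kappa\delta w\le w/5$. In both cases $w\le4a\kappa\delta\le6A\delta$. $\square$

### Proof of Lemma A1

Every $V\in\mathcal V$ has $\|\Delta V\|_\infty\le d\delta\|V\|_\infty$. If also $\hat\Sigma V=0$, then $\Sigma^*V=-\Delta V$, so (2) gives $\|V\|_\infty\le d\kappa\delta\|V\|_\infty$, and $V=0$ by (A2). The quadratic part of $F$ is therefore positive definite on $\mathcal V$, and $\tilde\Theta$ exists and is unique.

Put $D=\tilde\Theta-\Theta^*$. The gradient of the loss at $\tilde\Theta$ is
$$
G=(\hat\Sigma\tilde\Theta+\tilde\Theta\hat\Sigma)/2-I=\Gamma^*D+(\Delta\tilde\Theta+\tilde\Theta\Delta)/2, \tag{A4}
$$
and optimality on $\mathcal V$ means that
$$
\langle G,V\rangle+\lambda(\|\tilde\Theta+V\|_{1,\rm off}-\|\tilde\Theta\|_{1,\rm off})\ge0\quad(V\in\mathcal V). \tag{A5}
$$
In particular $\|G_S\|_\infty\le\lambda$. The last term of (A4) has entries bounded by $w$, so (2) yields
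$$
\|D\|_\infty\le\kappa(\lambda+w),\qquad\|G_{S^{\rm c}}\|_\infty\le(1-\alpha)(\lambda+w)+w. \tag{A6}
$$

By (A1) and the first inequality, $w\le d\delta\|\tilde\Theta\|_\infty\le d\kappa\delta(1+\lambda+w)$. Now (A2) gives $w\le5d\kappa\delta/2$, whence $\|D\|_\infty\le b$. Counting nonzero entries gives $\|D\|_{\rm F}\le(s+p)^{1/2}b$ and $\|D\|_2\le\min(\|D\|_{\rm F},\|D\|_{1,\infty})\le rb$. By (3), $\tilde\Theta$ is positive definite.

If $w\le\alpha\lambda/2$, the second inequality in (A6) gives $\|G_{S^{\rm c}}\|_\infty\le(1-\alpha^2/2)\lambda$. For any symmetric $V$, applying (A5) to the part of $V$ supported on $S$ shows that
$$
F(\tilde\Theta+V)-F(\tilde\Theta)\ge\tfrac12\langle V^2,\hat\Sigma\rangle+\tfrac12\alpha^2\lambda\|V_{S^{\rm c}}\|_1 .
$$
This is positive unless $V=0$. $\square$

### Proof of Lemma A2

Rescale $X$ so that $\tau=1$, keeping the $v_j$ fixed. This preserves the hypotheses and the conclusion, and gives $\kappa\ge1$. We must bound the deviations of the sample means of the $2p^2$ variables $\xi=X_iY$, where $Y=X_j$ or $Y=v_j^{\rm T}X$. In every case $EY^2\le1$.

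*Sub-Gaussian tails.* Necessarily $\sigma\ge1$. By convexity of the exponential, $Y=v_j^{\rm T}X$ is sub-Gaussian with parameter $\ell\sigma$. Therefore $R=\sigma^{-2}\max(X_i^2,Y^2/\ell^2)$ satisfies
$$
{\rm pr}(R>x)\le4e^{-x/2},\qquad|\xi|\le\ell\sigma^2R,\qquad\xi^2\le\sigma^2RY^2 .
$$
Let $\nu=1000a^2\sigma^4=\sigma^4(1000+10\log\ell)$ and $h=a\delta/\nu$. Since $r\ge d^{1/2}$ and $\ell\le d$, (A2) gives $h|\xi|\le R/(5000\ell^{1/2})$. When $R\le8\log\ell$ we have $e^{h|\xi|}\le5/4$, and otherwise $\ell^2e^{h|\xi|}\le e^{R/3}$. Integration by parts gives $E(R^2e^{R/3})\le2\int_0^\infty x^2e^{-x/6}\,{\rm d}x=864$. Hence
$$
E(\xi^2e^{h|\xi|})\le10\sigma^2\log\ell+864\sigma^4\le\nu .
$$
From $e^x\le1+x+x^2e^{|x|}/2$ we get $E\exp\{\pm h(\xi-E\xi)\}\le\exp(h^2\nu/2)$. By Markov's inequality, the sample mean $\bar\xi$ satisfies
$$
{\rm pr}(|\bar\xi-E\xi|>a\delta)\le2\exp\{-n\delta^2/(2000\sigma^4)\}<p^{-\eta}/2,
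$$
because $n\delta^2\ge2048\sigma^4\log(4p^\eta)$. If $Y=X_j$, or if $X$ is jointly sub-Gaussian, then $Y$ has parameter $\sigma$, and the same calculation holds with $\ell$ and $a$ replaced by $1$. A union bound completes this case.

*Polynomial tails.* We truncate in the manner of Fuk & Nagaev (1971). Bennett's (1962) inequality implies that a sum $Z$ of independent centred variables, each bounded in absolute value by $c$, with ${\rm var}(Z)\le u$, satisfies
$$
{\rm pr}(|Z|>x)\le2\{eu/(cx)\}^{x/c}\quad(x>0). \tag{A7}
$$
Put $K=K_m+1$ and $Q=X^{\rm T}\Theta^*X/\kappa$. The Cauchy–Schwarz inequality gives $(v_j^{\rm T}X)^2\le Q$. Hölder's inequality and $\|\Theta^*\|_1\le\kappa p$ give $E(|X_i|^qQ)\le pK$ for $0\le q\le4m-2$. Thus, for either kind of $Y$,
$$
E\xi^2\le\{E(|X_i|^{2m}Y^2)\}^{1/m}(EY^2)^{1-1/m}\le\nu,\qquad\text{where now }\nu=(pK)^{1/m}.
$$
Let $H$ be the largest of the $2p^2$ variables $|\xi|$. We have $|v_j^{\rm T}X|\le d\max_i|X_i|$, and $d^2\le\delta^{-2}\le n$ by (A2), so
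$$
EH^{2m}\le\sum_iE(|X_i|^{4m}+d^{2m-2}|X_i|^{4m-2}Q)\le2n^{m-1}p^2K .
$$
With $y=n\delta/(8m)$, Markov's inequality gives $n\,{\rm pr}(H>y)\le p^{2-\eta}/2$. Outside an event of at most this probability, replacing $\xi$ by $\xi1(H\le y)$ changes none of the observed values. It changes $E\xi$ by at most $\{\nu\,{\rm pr}(H>y)\}^{1/2}\le(\nu/n)^{1/2}\le\delta/2$.

Apply (A7) with $c=2y$, $u=n\nu$ and $x=n\delta/2$. Each truncated sample mean differs from its expectation by more than $\delta/2$ with probability at most
$$
2\{e/(32m)\}^{2m}p^{2-2\eta}<p^{-\eta}/4 .
$$
The total probability of failure is less than $p^{2-\eta}$. $\square$

### Proof of Proposition 1

(a) Let $p=\eta=3$ and $X\sim N(0,c\Sigma_1)$, where $\Sigma_1$ is block diagonal, with a nondiagonal $2\times2$ block and a $1\times1$ block. Then $d=2$ and $\alpha=1$. Take $A=A_0$ and $n$ large. On the event used to prove Theorem 1, which has probability greater than $2/3$, we have $\hat\Theta_{1,2}\ne0$ and hence $|G_{1,2}|=\lambda=12A_0\delta$. Also $w\le4\kappa\delta\le2A_0\delta$. By (A4), $\lambda\le\kappa_\Sigma\|D\|_\infty+w$, so
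$$
\|\hat\Theta-\Theta^*\|_\infty\ge10A_0\delta/\kappa_\Sigma=(10\kappa^2+10\kappa/\kappa_\Sigma)\delta .
$$
The published upper bound is $(10\kappa^2+12A_0)\delta$. It is smaller when $c$ is small, because $\kappa/\kappa_\Sigma$ is proportional to $c^{-2}$ and $A_0$ to $c^{-1}$.

(b) Let $X$ consist of two independent uniform signs, and take $K_m=1$ and $\eta=2m$ with $m\ge2$. The published penalty is at most $192n^{-1/2}$. A diagonal minimizer must equal $I$, and then optimality requires $|\hat\Sigma_{1,2}|\le\lambda$. By the central limit theorem, the probability that this fails has lower limit at least ${\rm pr}\{|N(0,1)|>192\}$ as $n\to\infty$. This exceeds $p^{2-\eta}=2^{2-2m}$ for large $m$.

(c) The lemma asserts that the minimizer of $F$ over symmetric matrices vanishes outside $S$ whenever $\varepsilon=\|\Delta\|_\infty$ satisfies $12d\kappa\varepsilon<1$ and $12A_0\varepsilon\le\alpha\min(\lambda,1)$.

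Index the variables by the vertices of a complete $k$-ary tree of depth $L=900$ with root $o$, together with an isolated vertex $z$. Let $P_{u,v}=1/k$ if $v$ is a child of $u$, let $P_{u,v}=0$ otherwise, and define
$$
\Theta^*=I+\sum_{t=1}^L\{P^t+(P^{\rm T})^t\}.
$$
This is positive definite for large $k$, since $\|P\|_2=k^{-1/2}$. Its support consists of the pairs lying on a common path down from the root, together with $(z,z)$. Row $o$ sums to $L+1$.

Let $k\to\infty$, measuring errors in $\|\cdot\|_{1,\infty}$. Since $\|P^{\rm T}\|_{1,\infty}=1/k$, we have $\Theta^*=(I-P)^{-1}+o(1)$. Hence $\Sigma^*=I-P+o(1)$ and $\Gamma^*=I-N+o(1)$, where $N=(P\otimes I+I\otimes P)/2$.

The substochastic matrix $N$ moves a randomly chosen member of a pair to a random child. No move leads from $S^{\rm c}$ into $S$, so $N_{S^{\rm c},S}=0$. An off-diagonal pair in $S$ stays in $S$ with probability at most $(1+1/k)/2$, and a diagonal pair cannot stay on the diagonal. Thus $\|(N_{S,S})^2\|_{1,\infty}\le1/2+o(1)$. Summing a geometric series gives $\kappa\le4+o(1)$, and consequently $\alpha\to1$. Since $\kappa_\Sigma\le2+o(1)$, we get $12A_0/\alpha\le432+o(1)$. Fix $k$ so that $12A_0/\alpha<440$.

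Form $\hat\Sigma$ by adding $\varepsilon$ to the off-diagonal entries in row and column $z$ of $\Sigma^*$, and set $\lambda=12A_0\varepsilon/\alpha$. For small $\varepsilon$, the matrix $\hat\Sigma$ is positive definite and the hypotheses of the lemma hold. At the minimizer $\Theta$, every entry of the gradient is bounded by $\lambda$, so $\Theta\to\Theta^*$ as $\varepsilon\to0$. If $\Theta$ vanished outside $S$, the $(z,o)$ entry of the gradient would be
$$
\frac\varepsilon2\Big(\Theta_{z,z}+\sum_{v\ne z}\Theta_{v,o}\Big)=\{451+o(1)\}\varepsilon>\lambda,
$$
a contradiction. $\square$

## References

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *J. Am. Statist. Assoc.* **57**, 33–45.

Fuk, D. Kh. & Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Prob. Appl.* **16**, 643–60.

Javanmard, A. & Montanari, A. (2013). Model selection for high-dimensional regression under the generalized irrepresentability condition. arXiv:1305.0355.

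Lee, J. D., Sun, Y. & Taylor, J. E. (2015). On model selection consistency of regularized M-estimators. *Electron. J. Statist.* **9**, 608–42.

Liu, W. & Luo, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. *J. Mult. Anal.* **135**, 153–62.

Ravikumar, P., Wainwright, M. J., Raskutti, G. & Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Statist.* **5**, 935–80.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso). *IEEE Trans. Info. Theory* **55**, 2183–202.

Yuan, H., Xi, R., Chen, C. & Deng, M. (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika* **104**, 755–70.

Zhang, T. & Zou, H. (2014). Sparse precision matrix estimation via lasso penalized D-trace loss. *Biometrika* **101**, 103–20.
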